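\documentclass[11pt]{article}

\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{indentfirst}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\F}{\overline F}
\newcommand{\1}{\mathbf 1}

\begin{document}

\begin{center}
LIFETIME OF A STANDBY SYSTEM WITH $N$ ELEMENTS AND A CRITICALLY LOADED REPAIRING DEVICE UNDER THE BEST ORDER OF REPAIR
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\textbf{Annotation.} A cold standby system of $n$ elements has one repairing device, and the mean repair time equals the mean working time. Working times have finite variance, the two times are not both constant, repair times are known at failure, and repairs may be interrupted. We show that the longest achievable lifetime can still grow exponentially in $n$, and we give a necessary and sufficient condition for this. For a repair time tail regularly varying with index $-\alpha$, $1\le\alpha<2$, we find the exact exponent. This also gives the almost sure logarithmic growth rate of the maximal queue length in the critical $GI/GI/1$ queue served by shortest remaining processing time. For $1<\alpha<2$ the lifetime has no exponential limit law.

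\section{Introduction}

A basic model of reliability theory [1] has $n$ identical elements and one repairing device. One element works, the other sound ones wait in reserve, and the system crashes when all $n$ are broken. Let $\eta$ be a working time and $\xi$ a repair time. Golovastova [2] treats general $\eta$ and exponential $\xi$. She shows that under fast repair the lifetime is asymptotically exponential on the scale $E\eta/\varepsilon^{n-1}$, where $\varepsilon=P(\xi>\eta)$. Thus every spare element multiplies the lifetime by the same factor. Results of this kind are surveyed in [3].

We ask how much repair capacity this geometric growth requires. The answer is that it may require no surplus at all. We take $E\xi=E\eta$, so that the device is loaded to exactly $100\%$, and repair in the best possible order. By Schrage's theorem [4], [5], this order is shortest remaining processing time first (SRPT); for repairable systems see Kozlov and Solovyev [6].

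The closest earlier results are the following. For load $\rho<1$ and Poisson input, Schassberger [7] found the stationary distribution of the SRPT queue. Nuyens [8] bounded the probability of exceeding level $n$ in a busy period by $\rho^n$, for the foreground--background order and log-convex densities. This bound is empty at $\rho=1$. Bansal and Gamarnik [9] and Lin, Wierman and Zwart [10] showed that for Pareto-type tails with $\alpha<2$ the stationary mean of the SRPT queue grows only as $\log\frac1{1-\rho}$. The limit theorems at critical load [11], [12], [13] assume finite variance. There the queue grows as a power of time, with exponent $(\alpha-2)/(2\alpha-2)$ for tail index $\alpha>2$ [12]. We know of no earlier result on the time to overflow under SRPT at critical load with infinite variance.

Let $E\eta^2<\infty$, and let $\xi$ and $\eta$ not both be constant. We prove that the best lifetime at critical load grows exponentially in $n$ if and only if $E\min(\xi,y)^2=O(yE(\xi-y)^+)$ as $y\to\infty$. So it is the high variability of the repair times that makes the system reliable. For regularly varying tails we find the exponent. For example, take exponential working times and Pareto repair times with $\alpha=3/2$. The best lifetime is then $e^{\gamma n+o(n)}$ with $\gamma\approx0.375$, while repair in the order of failure gives a mean lifetime $O(n^{3/2})$. The best order uses the repair durations, and we do not determine what can be achieved without knowing them.

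Two ideas in the proof come from elsewhere. Our balance equation is a transient relative of the stationary formulas in [7], and it handles renewal input by exponential functions of the residual time, as in [14]. The passage from expectations to probabilities follows the Hammersley--Kingman--Biggins scheme for branching random walks [15]. Here the generations are the scales of the repair time, and they are not independent.

\section{Model description}

The working times $\eta_1,\eta_2,\ldots$ are copies of $\eta$, and the repair times $\xi_1,\xi_2,\ldots$ are copies of $\xi$. All are positive and independent. Put $\F(y)=P(\xi>y)$ and $g(\theta)=Ee^{-\theta\eta}$. Throughout the paper
$$
E\xi=E\eta=b,\qquad E\eta^2<\infty,\qquad \xi\text{ and }\eta\text{ are not both constant}.
\eqno(1)
$$
At time $0$ all elements are sound. Until the crash, the $k$-th failure occurs at $t_k=\eta_1+\dots+\eta_k$ and requires a repair of length $\xi_k$. We put $t_0=0$.

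A \emph{discipline} is any rule for dividing the time of the device among the unfinished repairs. Work already done is never lost. The rule may leave the device idle, depend on $n$, and use all the variables $\xi_k,\eta_k$. The lifetime is the first moment at which $n$ repairs are unfinished. It is convenient to let the input $(t_k,\xi_k)$ continue after that moment.

SRPT always works on the repair with the least remainder, and on the oldest such repair in case of a tie. We use the following published result [4], [5]: \emph{for every fixed input and every $t$, no discipline has fewer unfinished repairs at time $t$ than SRPT.} Let $Q(t)$ be the right-continuous number of unfinished repairs under SRPT. Then
$$
\tau_n=\inf\{t\ge0:\ Q(t)\ge n\}
$$
is the longest lifetime that any discipline can achieve, on every realization.

Put $A(y)=E\min(\xi,y)^2$, $B(y)=E(\xi-y)^+$ and
$$
z_*=\sup\{z\ge1:\ g(\theta)\,E\min(e^{\theta\xi},z)\le1\ \text{ for all }\theta>0\}.
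\eqno(2)
$$
By (1) and Jensen's inequality, $g(\theta)Ee^{\theta\xi}>1$. Hence $z_*<\infty$.

\begin{theorem}
Assume (1). If
$$
A(y)=O(yB(y))\quad\text{as }y\to\infty,
\eqno(3)
$$
then there is $c>0$ such that almost surely $\tau_n\ge e^{cn}$ for all large $n$. If (3) fails, then $E\tau_n=e^{o(n)}$. In both cases $\limsup n^{-1}\log E\tau_n\le\log z_*$.
\end{theorem}

Suppose that $\F$ is regularly varying with index $-\alpha$, where necessarily $\alpha\ge1$. By Karamata's theorem [16], (3) holds exactly when $\alpha<2$. For $1<\alpha<2$ introduce the Kummer function
$$
\Phi(v)=\sum_{k=0}^\infty\frac{\alpha}{\alpha-k}\,\frac{v^k}{k!},
\qquad
\Phi'(v)=\frac{\alpha}{\alpha-1}-\alpha\int_0^1(e^{vs}-1)s^{-\alpha}\,ds .
$$
It is strictly concave, $\Phi(0)=1$, and it attains its maximum at some $v_*>0$. The series gives $v\Phi'(v)=\alpha(\Phi(v)-e^v)$. Therefore $\Phi(v)>e^v$ on $(0,v_*)$, $\Phi(v_*)=e^{v_*}$, and $\Phi(v)<e^v$ for $v>v_*$.

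For $1<z<e^{v_*}$ let $v_z\in(0,v_*)$ solve $\Phi(v_z)=z$. Then $v_z<\log z$. Put
$$
\kappa(z)=1+\frac{\alpha z}{\Phi'(v_z)}=1+\frac{v_z}{1-e^{v_z}/z}.
\eqno(4)
$$
This function is smooth, has a positive derivative, and increases from $\alpha$ to $\infty$.

\begin{theorem}
Assume (1), and let $\F$ be regularly varying with index $-\alpha$, $1\le\alpha<2$. Then $z_*>1$, and $z_*\le e^{v_*}$ if $\alpha>1$. Put
$$
\gamma=\sup_{1<z<z_*}\frac{\alpha\log z}{\kappa(z)}\quad\text{if }1<\alpha<2,
\qquad \gamma=\log z_*\quad\text{if }\alpha=1.
\eqno(5)
$$
Then $n^{-1}\log E\tau_n\to\gamma$, and almost surely
$$
\lim_{n\to\infty}\frac{\log\tau_n}{n}=\gamma,\qquad
\lim_{t\to\infty}\frac{\max_{s\le t}Q(s)}{\log t}=\frac1\gamma .
$$
\end{theorem}

For $1<\alpha<2$ there are two regimes. If the restriction $z<z_*$ does not affect the supremum in (5), then $\gamma$ depends on $\alpha$ alone. Otherwise it also depends on the two distributions, through $z_*$. Both regimes occur, as shown at the end of Section 5.

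Although the geometric growth found under fast repair survives, the limit law does not.

\begin{theorem}
Assume (1), and let $\F$ be regularly varying with index $-\alpha$, $1<\alpha<2$. There are no constants $T_n$ for which $\tau_n/T_n$ converges in distribution to the standard exponential law.
\end{theorem}

For comparison, suppose repairs are made in the order of failure. By Markov's inequality, one repair longer than $2bn$ causes a crash with probability at least $1/2$. The mean lifetime is then at most $2b(n+1/\F(2bn))$.

\section{Relations for the system operating time}

Let $I(t)$ be the total idle time of the device up to $t$. As in any single-server queue that idles only when empty,
$$
I(t_k)=\max_{1\le j\le k}\Big(\sum_{i\le j}\eta_i-\sum_{i<j}\xi_i\Big).
\eqno(6)
$$
Let $\zeta_x$ be the first moment at which a repair longer than $x$ arrives or $I(t)$ reaches $x$. Our main object is
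$$
p_x(m)=P(\tau_m<\zeta_x),\qquad m=0,1,2,\ldots
$$
Let $L_y(t)$ be the number of repairs with remainder greater than $y$. Let $V_y(t)$ be the sum of the remainders that are at most $y$, and $R(t)$ the time left until the next failure.

The \emph{system restarted at $t_k$} is the initially empty SRPT system with input $(\eta_{k+i},\xi_{k+i})_{i\ge1}$. We mark its characteristics with a prime.

\begin{lemma}
We have $Q(t_k+s)\ge Q'(s)$ for all $s\ge0$, and
$$
Q(t_k+s)\ge L_{2x}(t_k)+Q'(s)\qquad\text{for }0\le s<\zeta'_x .
$$
\end{lemma}

\begin{proof}
Call a repair new if its index exceeds $k$. The treatment of new repairs by the actual device is a discipline for the restarted system. So at least $Q'(s)$ new repairs are present at time $t_k+s$.

Before $\zeta_x'$ all new repairs have length at most $x$. An old repair with remainder greater than $x$ is therefore served only when $Q'=0$, and such moments have total length less than $x$. Hence no old repair with remainder greater than $2x$ at $t_k$ can be finished.
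\end{proof}

If $\F(x)>0$, cut the input after each repair longer than $x$. The pieces are independent and identically distributed, with mean duration $b/\F(x)$. Each piece determines whether the system restarted at its beginning has $\tau_n'<\zeta_x'$. Lemma 1 and Wald's identity give
$$
E\tau_n\le\frac{b}{\F(x)\,p_x(n)}.
\eqno(7)
$$

The next lemma describes a crash caused by a single short overload.

\begin{lemma}
For every $z>z_*$ there is a constant $c$ such that, for all $m\ge0$,
$$
E\tau_m\le c(m+1)z^m,\qquad\text{and}\qquad p_x(m)\ge\tfrac12z^{-m-1}\ \text{ if }x\ge c(m+1).
$$
\end{lemma}

\begin{proof}
Take $\theta$ violating the inequality in (2), and put $y=\theta^{-1}\log z$. Consider the sum of $\min(\text{remainder},y)$ over all unfinished repairs. It is at most $yQ$, jumps by $\min(\xi_k,y)$ at $t_k$, and decreases at rate at most $1$. So for any $d>0$
$$
z^{Q(t_k)}\ge Z_k:=\prod_{i\le k}e^{\theta(\min(\xi_i,y)-\eta_i)}\,\1(\xi_i\le d,\ \eta_i\le d).
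$$
Choose $d$ so large that the factors have mean $\varrho>1$. Let $\sigma$ be the first $k$ with $Z_k\ge z^m$, so that $Z_\sigma\le z^{m+1}$. Stopping the martingale $Z_k\varrho^{-k}$ gives
$$
1\le z^{m+1}P(\sigma\le k)+z^m\varrho^{-k}.
$$
For $k=\lceil\log(2z^m)/\log\varrho\rceil$ we get $P(\sigma\le k)\ge\frac12z^{-m-1}$. On this event $\tau_m\le t_\sigma<\zeta_x$ for every $x>dk$. Restarting after every $k$ failures also gives $E\tau_m\le2bkz^{m+1}$.
\end{proof}

We now derive the equation that links different scales. Fix $z>1$, $X>0$ and $D\in(0,\infty]$, and stop the system at
$$
T=\min\big(\zeta_X,\ \inf\{t_k:\ k\ge0,\ \eta_{k+1}>D\}\big).
$$
A \emph{$y$-passage} is a moment at which the remainder of the repair in progress falls to $y$. Just before it $V_y=0$ and $L_y=Q$. The passage sets $V_y=y$ and lowers $L_y$ by one. If a failure coincides with any other event, the failure is processed last.

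For $0<y<X$ and $\theta\ge0$ put
$$
C(y,\theta)=E\sum_{y\text{-passages }t\le T}z^{Q(t-)}e^{-\theta R(t-)},
$$
$$
U(y,\theta)=E\int_0^Tz^{Q(t)}e^{-\theta R(t)}\,\1(V_y(t)=0)\,dt .
$$
The equality $V_y=0$ means that the device is idle or works on a remainder greater than $y$. That remainder falls at unit speed, so a change of variables gives
$$
U(y,\theta)=E\int_0^Te^{-\theta R(t)}\,dI(t)+\int_y^XC(u,\theta)\,du .
\eqno(8)
$$
The first term is at most $X$. Write $C_N,U_N$ for the same quantities with $T$ replaced by $\min(T,t_N)$. They are at most $Nz^N$ and $Nbz^N$ respectively, satisfy the corresponding form of (8), and increase to $C,U$.

Put $g_D(\theta)=E[e^{-\theta\eta};\eta\le D]$ and
$$
\Psi_z(\theta,y)=g(\theta)\big(E[e^{\theta\xi};\xi\le y]+z\F(y)\big),
$$
$$
r=g_D(\theta)\big(E[e^{\theta\xi};\xi\le y]+zP(y<\xi\le X)\big)\le\Psi_z(\theta,y).
$$
Finally, consider the process
$$
Y(t)=e^{\theta(V_y(t)-R(t))}z^{L_y(t)}.
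$$
Let $Y_k$ be its value just before the $k$-th failure is processed, when $R=0$. We set $Y_k=0$ if the system has already been stopped.

\begin{lemma}
For every $N\ge1$ there is $e_N\in[0,1]$ such that
$$
\Big(1-\frac{e^{\theta y}}z\Big)C_N(y,\theta)+(1-r)\sum_{k=1}^{N-1}EY_k+EY_N
=\theta U_N(y,\theta)+g_D(\theta)-e_N .
\eqno(9)
$$
\end{lemma}

\begin{proof}
Set $Y$ to zero if the system is stopped by a long repair or a long working time. Freeze $Y$ if it is stopped by the idle time. The frozen value is at most $1$, since the system is then empty. The initial mean of $Y$ is $g_D(\theta)$.

Between failures $Y$ is constant while $V_y>0$, because $V_y$ and $R$ both fall at unit speed. While $V_y=0$ its derivative is $\theta z^Qe^{-\theta R}$. A $y$-passage multiplies $Y$ by $e^{\theta y}/z$, and a completion does not change it. The $k$-th failure multiplies it by
$$
\big(e^{\theta\xi_k}\1(\xi_k\le y)+z\1(y<\xi_k\le X)\big)\,e^{-\theta\eta_{k+1}}\1(\eta_{k+1}\le D).
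$$
This factor has mean $r$ and is independent of $Y_k$. Add all the changes that precede the $N$-th failure and take expectations. The term $e_N$ is the contribution of the frozen values.
\end{proof}

\begin{lemma}
Let $z>1$ and $y_0\ge0$. Let $w$ be a nonincreasing function on $(y_0,\infty)$ with values in $[v,v_1]\subset(0,\log z)$, equal to $v$ for large $y$. Put $\theta_y=w(y)/y$, and suppose that $\Psi_z(\theta_y,y)\le1$ for all $y>y_0$. Write $a(s)=s/(1-e^s/z)$.

(i) There is $c$, independent of $y,X,D$, such that for $y_0<y<X$
$$
C(y,\theta_y)+\frac{U(y,\theta_y)}y\le c\,\frac Xy\,\exp\int_y^X a(w(u))\,\frac{du}u .
$$

(ii) If $y_0=0$ and $E\xi^p<\infty$ for some $p\in[1,2)$, then almost surely
$$
\liminf_{n\to\infty}\frac{\log\tau_n}n\ge\frac{p\log z}{1+a(v)}.
$$
\end{lemma}

\begin{proof}
(i) Put $W(y)=X(1+1/v)+\int_y^XC_N(u,\theta_u)\,du$. For $u\ge y$ we have $\theta_u\le\theta_y$, and so $C_N(u,\theta_y)\le C_N(u,\theta_u)$. Since $1/\theta_y\le X/v$, relation (8) gives $U_N(y,\theta_y)\le W(y)-1/\theta_y$. Since $r\le1$, equation (9) gives
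$$
C_N(y,\theta_y)\le\frac{1+\theta_yU_N(y,\theta_y)}{1-e^{w(y)}/z}\le\frac{a(w(y))}{y}\,W(y).
$$
By Gronwall's inequality, $W(y)\le W(X)\exp\int_y^Xa(w(u))\,du/u$. Let $N\to\infty$.

(ii) Take $D=\infty$ and $X\ge1$. Fix $y<1$ so small that $z^2g(\theta_y)\le1/2$. Repeat the proof of Lemma 3 for
$$
Y^*=e^{\theta_y(V_y-R)}z^{Q}.
$$
Its continuous change is the same as for $Y$. A completion decreases it, a $y$-passage multiplies it by less than $z$, and a failure multiplies it by an independent factor with mean at most $1/2$. By (i),
$$
\frac12\sum_{k\ge1}EY^*_k\le1+\theta_yU(y,\theta_y)+zC(y,\theta_y)\le c_1X^{1+a(v)} .
$$
If $\tau_n=t_k<\zeta_X$, then $Y_k^*\ge z^{n-1}$. Thus $p_X(n)\le2c_1X^{1+a(v)}z^{1-n}$. Take $X_n=e^{sn}$ with $0<s<\log z/(1+a(v))$. By the Borel--Cantelli lemma, almost surely $\tau_n\ge\zeta_{X_n}$ for all large $n$.

By the Marcinkiewicz--Zygmund strong law, $\sum_{i\le k}(\eta_i-\xi_i)$ and $\xi_k$ are almost surely $o(k^{1/p})$. By (6), so is $I(t_k)$. As $t_k\sim bk$, almost surely $\zeta_X\ge X^p$ for all large $X$. This proves (ii).
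\end{proof}

\section{Asymptotic analysis of the operating time for a general repair distribution}

\begin{proof}[Proof of Theorem 1]
The last assertion follows from Lemma 2.

Suppose that (3) holds. Then $B$ is positive everywhere, and there is $K$ such that
$$
2A(y)+\tfrac12E\eta^2\le KyB(y)\qquad\text{for all }y\ge b/2 .
$$
Take a small $v\in(0,1)$, and put $z=e^v+v^2$ and $\theta=v/y$. Since $e^s\le1+s+s^2$ on $[0,1]$ and $y^2\F(y)\le A(y)$,
$$
E[e^{\theta\xi};\xi\le y]+z\F(y)=Ee^{\theta\min(\xi,y)}+v^2\F(y)\le1+\theta(b-B(y))+2\theta^2A(y).
$$
Also $g(\theta)\le1-b\theta+\frac12\theta^2E\eta^2$. So for $y\ge b/2$ and $v\le1/K$,
$$
\log\Psi_z(\theta,y)\le-\theta B(y)+\theta^2KyB(y)\le0 .
$$
For $y<b/2$ we have $\Psi_z(\theta,y)\le zg(2v/b)=1-v+O(v^2)$, which is less than $1$ for small $v$. Lemma 4(ii) with $w\equiv v$ and $p=1$ gives exponential growth.

Suppose that (3) fails. Then $yB(y)=o(A(y))$ along a sequence $y\to\infty$. Fix any $z>1$ and put $\theta=y^{-1}\log z$. Along this sequence $\theta B(y)=o(\theta^2A(y))$, and therefore
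\begin{align*}
g(\theta)E\min(e^{\theta\xi},z)&\ge g(\theta)\Big(1+\theta(b-B(y))+\frac{\theta^2}2A(y)\Big)\\
&=1+\frac{\theta^2}2\Big((1+o(1))A(y)+E\eta^2-2b^2\Big).
\end{align*}
Here $A(y)\to E\xi^2\le\infty$, and $E\xi^2+E\eta^2>2b^2$ by (1). So the expression eventually exceeds $1$. Hence $z_*=1$, and Lemma 2 gives $E\tau_n=e^{o(n)}$.
\end{proof}

\section{Asymptotic analysis of the operating time for a regularly varying repair tail}

In this section $\F$ is regularly varying with index $-\alpha$, $1\le\alpha<2$. Then (3) holds, so Theorem 1 implies $z_*>1$.

For $1<\alpha<2$, Karamata's theorem gives
$$
E[\xi;\xi>y]\sim\frac{\alpha}{\alpha-1}\,y\F(y),\qquad
E[\xi^k;\xi\le y]\sim\frac{\alpha}{k-\alpha}\,y^k\F(y)\quad(k\ge2).
$$
Expand the exponential in a series, and dominate $E[(\xi/y)^k;\xi\le y]$ by its value at $k=2$. For fixed $v>0$ this yields
$$
E[e^{v\xi/y};\xi\le y]=1+bv/y-\F(y)(\Phi(v)+o(1)).
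$$
We also have $g(v/y)=1-bv/y+O(y^{-2})$ and $y^{-2}=o(\F(y))$. So for fixed $v>0$ and $z\ge0$,
$$
\Psi_z(v/y,y)=1+\F(y)\big(z-\Phi(v)+o(1)\big),\qquad y\to\infty .
\eqno(10)
$$
When $z=e^v$, the left side is the expression in (2) with $\theta=v/y$. For $v>v_*$ it eventually exceeds $1$. Hence $z_*\le e^{v_*}$.

For $\alpha=1$ the same expansion gives
$$
\Psi_z(v/y,y)=1-vE[\xi;\xi>y]/y+O(\F(y)).
$$
Now $y\F(y)=o(E[\xi;\xi>y])$, so this is eventually less than $1$ for all fixed $v>0$ and $z$. In this case we put $v_z=0$ and $\kappa(z)=1$.

\begin{proof}[Proof of the lower bound in Theorem 2]
Fix $z\in(1,z_*)$ and $v\in(v_z,\log z)$. By the expansions above, there is $y_2$ such that $\Psi_z(v/y,y)\le1$ for $y\ge y_2$.

For smaller $y$ we use a number $v_1\in(v,\log z)$ and the bound
$$
\Psi_z(v_1/y,y)\le g(v_1/y)\,E\min(z^{\xi/y},z).
$$
The right side is at most $zg(v/y)$. So it is at most $1$ for $y\le y_1$, where $y_1\in(0,y_2)$ does not depend on $v_1$. It is continuous in $(v_1,y)$. At $v_1=\log z$ it is strictly less than $1$, because $z<z_*$ and $\xi$ is unbounded. By compactness it is at most $1$ on $[y_1,y_2]$ when $v_1$ is close to $\log z$.

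Apply Lemma 4(ii) with $w=v_1$ on $(0,y_2)$ and $w=v$ on $[y_2,\infty)$. Let $v\downarrow v_z$, so that $1+a(v)\to\kappa(z)$. Let $p\uparrow\alpha$, or take $p=1$ if $\alpha=1$. Optimizing in $z$, we obtain
$$
\liminf_{n\to\infty}n^{-1}\log\tau_n\ge\gamma\quad\text{almost surely}.
\eqno(11)
$$
The same lower bound for $n^{-1}\log E\tau_n$ follows.
\end{proof}

For $\alpha=1$ the matching upper bound is in Theorem 1. For $1<\alpha<2$ we have $\gamma<\log z_*$. We must show that the crash comes sooner than a single overload would cause it, because unfinished repairs accumulate on many scales at once. In the next two lemmas $1<\alpha<2$.

Fix $\beta\in(\alpha/2,1)$. Given $M>1$ and $y>0$, define $T$ with $X=My$ and $D=X^\beta$. Let $\nu(m)$ be the expected number of $y$-passages $t\le T$ with $Q(t-)=m$. These numbers do not depend on $z$, and $\sum_m\nu(m)z^m=C(y,0)$.

\begin{lemma}
Let $1<z<e^{v_*}$ and $\delta>0$. For every sufficiently large $M$, and then for all sufficiently large $y$,
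$$
M^{\kappa(z)-\delta}\le\sum_m\nu(m)z^m\le M^{\kappa(z)+\delta}.
$$
\end{lemma}

\begin{proof}
All terms $o(1)$ refer to $y\to\infty$ with $M$ fixed, and they are uniform in $u\in[y,X)$. Before $T$ we have $R\le D=o(y)$. So for $0\le\theta\le v_*/y$,
$$
C(u,\theta)=(1-o(1))C(u,0),\qquad U(u,\theta)=(1-o(1))U(u,0).
\eqno(12)
$$
Also $P(\eta>D)\le X^{-2\beta}E\eta^2=o(\F(X))$.

\emph{Upper estimate.} Take $v_+\in(v_z,\log z)$. By (10), $\Psi_z(v_+/u,u)<1$ for large $u$. Lemma 4(i) with $w\equiv v_+$ and (12) give $C(y,0)\le2cM^{1+a(v_+)}$. By (4), this suffices when $v_+$ is close to $v_z$.

Lemma 4(i) also shows that $U(u,v_+/u)<\infty$. At threshold $u$ and $\theta=v_+/u$ we have $r<1$, so (9) gives $\sum_kEY_k<\infty$. Since $Y_k$ is nondecreasing in $\theta$,
$$
EY_N\to0\quad(N\to\infty)\qquad\text{at threshold }u,\text{ for every }\theta\le v_+/u .
\eqno(13)
$$

\emph{Idle time.} Let $\ell$ be the index of the first repair longer than $X$. By (6),
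$$
I(t_\ell)\ge\Delta:=\sum_{i\le\ell}\eta_i-\sum_{i<\ell}\xi_i .
$$
For $\theta=v_*/X$, sum over the values of $\ell$ and use (10) with $z=0$:
$$
Ee^{-\theta\Delta}=\frac{g(\theta)\F(X)}{1-\Psi_0(\theta,X)}\longrightarrow\frac1{\Phi(v_*)}<1 .
$$
We have $I(\zeta_X)=\min(I(t_\ell),X)$, and $1-e^{-v_*s}\le(1+v_*)\min(s,1)$ for $s\ge0$. Moreover, $P(T\ne\zeta_X)\le P(\eta>D)/\F(X)\to0$. So there is $c_0>0$, depending only on $\alpha$, such that for large $y$
$$
U(u,0)\ge EI(T)\ge c_0X .
\eqno(14)
$$

\emph{Lower estimate.} Take $v\in(0,v_z)$, so that $\Phi(v)<z$. Choose $M_1>1$ with $zM_1^{-\alpha}<z-\Phi(v)$, and let $M>M_1$. At a threshold $u\in[y,X/M_1]$ and $\theta=v/u$, for large $y$,
\begin{align*}
r&\ge\Psi_z(v/u,u)-z\F(X)-zP(\eta>D)\\
&\ge1+\F(u)\big(z-\Phi(v)-zM_1^{-\alpha}-o(1)\big)\ge1 .
\end{align*}
Let $N\to\infty$ in (9), using (13) and $g_D(\theta)=1-o(1)$. We obtain
$$
(1-e^v/z)\,C(u,\theta)\ge\theta U(u,\theta)-o(1).
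$$
By (12) and (14), $\theta U(u,\theta)$ is bounded away from zero. Hence
$$
C(u,0)\ge(a(v)-o(1))\,U(u,0)/u .
$$
By (8), $-\partial_uU(u,0)=C(u,0)$ almost everywhere. Integrate the resulting inequality for $\log U(u,0)$ over $[y,X/M_1]$ and use (14). This gives $U(y,0)\ge c_0X(M/M_1)^{a(v)-o(1)}$, and so
$$
C(y,0)\ge(a(v)-o(1))\,c_0M\,(M/M_1)^{a(v)-o(1)} .
$$
It remains to choose $v$ close to $v_z$, and then $M$ large.
\end{proof}

For $1<z<e^{v_*}$ put
$$
\omega(z)=z\kappa'(z)>0,\qquad f(z)=\kappa(z)-\omega(z)\log z .
$$

\begin{lemma}
Let $f(z)>0$, and let $\delta\in(0,\omega(z))$ be so small that $f_\delta:=f(z)-\delta(2+\log z)>0$. Put $j=\lceil(\omega(z)-\delta)\log M\rceil$. For every sufficiently large $M$, then for all sufficiently large $x$, and for all $m\ge0$,
$$
p_{2Mx}(m+j)\ge\min\Big(M^{f_\delta}p_x(m),\ \frac1{8M^{2\alpha}}\Big).
\eqno(15)
$$
\end{lemma}

\begin{proof}
Put $y=2x$, $X=My$ and $\omega=\omega(z)$. For small $h>0$,
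$$
\kappa(ze^h)-h(\omega+\delta)<\kappa(z),\qquad \kappa(ze^{-h})+h(\omega-\delta)<\kappa(z).
$$
Apply Lemma 5 at $z$ and $ze^{\pm h}$, with an error smaller than $\delta$ and than a third of these two gaps. By the exponential Chebyshev inequality, for large $M$ at least half of $\sum_i\nu(i)z^i$ comes from the indices with $|i-\omega\log M|\le\delta\log M$. Therefore, for large $M$,
$$
\lambda:=\sum_{i\ge j}\nu(i)\ge\tfrac12M^{\kappa(z)-\delta-(\omega+\delta)\log z}\ge2M^{f_\delta}.
$$

Define
$$
H_k=\{t_k<\zeta_X,\ \xi_k>y,\ L_y(t_k)\ge j\},\qquad J=\sum_k\1(H_k).
$$
The process $L_y$ starts at zero and moves by unit steps. Each step down from a level $i$ is preceded by its own step up to $i$. The steps down from $i$ are exactly the $y$-passages with $Q(t-)=i$. Hence $EJ\ge\lambda$.

On the other hand, $J$ is at most the number of repairs longer than $y$ up to the first one longer than $X$. This number is geometric, with mean $\F(y)/\F(X)\le2M^\alpha$ for large $y$. So $EJ^2\le8M^{2\alpha}$.

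Let $S_k$ be the event that the system restarted at $t_k$ has $\tau'_m<\zeta'_x$, and let $\Gamma=\{\tau_{m+j}<\zeta_X\}$. Then $H_k\cap S_k\subset\Gamma$. Indeed, Lemma 1 gives $Q(t_k+\tau_m')\ge j+m$. During $(t_k,t_k+\tau_m']$ no repair longer than $x$ arrives, and the device is never idle since $Q\ge j\ge1$. So $t_k+\tau_m'<\zeta_X$.

Let $\mathcal F_k$ be generated by $(\eta_i,\xi_i)$, $i\le k$. Then $H_k\in\mathcal F_k$, while $S_k$ is independent of $\mathcal F_k$ and has probability $p_x(m)$. For $i<k$ we have $H_k\cap S_i\in\mathcal F_k$, because on $H_k$ the repair $\xi_k>x$ stops the system restarted at $t_i$ by time $t_k$. Thus
$$
H_k^\circ:=H_k\setminus\bigcup_{i<k}(H_i\cap S_i)\in\mathcal F_k .
$$
The events $H_k^\circ\cap S_k$ are disjoint subsets of $\Gamma$, and $H_k^\circ\supset H_k\setminus\Gamma$. By the Cauchy--Schwarz inequality,
$$
P(\Gamma)\ge p_x(m)\,E[J;\Gamma^c]\ge p_x(m)\Big(\lambda-\sqrt{8M^{2\alpha}P(\Gamma)}\Big).
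$$
If $P(\Gamma)\le1/(8M^{2\alpha})$, the last bracket is at least $\lambda-1\ge M^{f_\delta}$. This proves (15).
\end{proof}

\begin{proof}[Completion of the proof of Theorem 2]
Let $1<\alpha<2$. The function $\log z/\kappa(z)$ extends continuously to $[1,e^{v_*}]$, with value zero at both ends. Its derivative has the sign of $f(z)$. Let $z_0$ be its least maximizer on $[1,z_*]$. Then $1<z_0<e^{v_*}$, and either $z_0=z_*$ or $f(z_0)=0$. In both cases
$$
\omega(z_0)+\frac{f(z_0)}{\log z_*}=\frac{\kappa(z_0)}{\log z_0}=\frac\alpha\gamma .
\eqno(16)
$$
By the mean value theorem, there are points $z<z_0$ arbitrarily close to $z_0$ with $f(z)>0$. Fix such a $z$, take $\delta,M,j$ as in Lemma 6, and fix $\bar z>z_*$. For large $n$ put
$$
l=\Big\lceil\frac{n}{j+f_\delta\log M/\log\bar z}\Big\rceil,\qquad m=(n-lj)^+,\qquad X_n=(2M)^ln^2 .
$$
Then $m\le n$ and $\bar z^{\,m}\le M^{lf_\delta}$. Lemma 2 gives $p_{n^2}(m)\ge\frac12\bar z^{-m-1}$. Applying (15) $l$ times, and using $M^{f_\delta}\ge1$, we find
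$$
p_{X_n}(n)\ge p_{X_n}(m+lj)\ge\min\Big(\frac1{2\bar z},\ \frac1{8M^{2\alpha}}\Big).
$$
The right side does not depend on $n$. By (7),
$$
\limsup_{n\to\infty}\frac{\log E\tau_n}n\le\frac{\alpha\log(2M)}{j+f_\delta\log M/\log\bar z}.
$$
Let, in this order, $M\to\infty$, $\delta\to0$, $z\to z_0$ and $\bar z\downarrow z_*$. By (16) the right side tends to $\gamma$.

So $\limsup n^{-1}\log E\tau_n\le\gamma$ for every $\alpha\in[1,2)$. Markov's inequality and the Borel--Cantelli lemma give $\limsup n^{-1}\log\tau_n\le\gamma$ almost surely. With (11), this proves both statements about $\tau_n$. The statement about $Q$ follows, since $\max_{s\le t}Q(s)=n$ for $\tau_n\le t<\tau_{n+1}$.
\end{proof}

\begin{proof}[Proof of Theorem 3]
Suppose that such constants $T_n$ exist. Define $N_n$ by $\tau_n=t_{N_n}$, and put $k_n=\lceil T_n/b\rceil$. Then $N_n/k_n$ has the same limit law. By Theorem 2, $\log k_n\sim\gamma n$. So along a subsequence $k_{n-1}/k_n\to s\in[0,1)$. We stay on this subsequence and write $k=k_{n-1}$. Then
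$$
P(N_{n-1}>k)\to e^{-1},\quad P(N_n>k)\to e^{-s},\quad P(N_n>2k)\to e^{-2s}.
\eqno(17)
$$

Choose $x=x_n$ with $k\F(x)\to\delta$, where $\delta>0$ is small. Outside an event of probability $O(\delta)$, the first $k$ repairs have length at most $x/2$. In that case (6) gives
$$
I(t_k)\le x/2+\max_{j\le k}\sum_{i\le j}\big(\eta_i-\min(\xi_i,x/2)\big).
$$
The summands have mean $O(x\F(x))$ and variance $O(x^2\F(x))$. By Kolmogorov's inequality, $\limsup P(\zeta_x\le t_k)=O(\delta)$. In view of (17), we can fix $\delta$ so that the events
$$
\Gamma_1=\{N_{n-1}>k,\ t_k<\zeta_x\},\qquad \Gamma_2=\{N_{n-1}\le k<N_n,\ t_k<\zeta_x\}
$$
both have probability bounded away from zero.

For $i\le k$ consider the following event: $\xi_i>4x$, and $\Gamma_1$ holds for the input in which $\xi_i$ is replaced by an independent copy. These $k$ events are disjoint. On each of them $N_n>k$, because a discipline may imitate the modified system and ignore repair $i$.

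On the $i$-th event, deleting repair $i$ leaves an idle time less than $2x$ up to $t_k$, by (6). While its remainder exceeds $x$, repair $i$ is served only during that idle time. Hence $L_{2x}(t_k)\ge1$. So the event $\Gamma_3=\{N_n>k,\ L_{2x}(t_k)\ge1\}$ has probability at least $k\F(4x)P(\Gamma_1)$, which is bounded away from zero.

Now restart at $t_k$. By Lemma 1, $N_n>2k$ requires both $N_n>k$ and $N_n'>k$. It is also impossible if $\Gamma_3$ holds and the restarted system satisfies $\Gamma_2$. By independence,
$$
P(N_n>2k)\le P(N_n>k)^2-P(\Gamma_3)P(\Gamma_2).
$$
This contradicts (17).
\end{proof}

We close with examples of the two regimes in (5). Let $1<\alpha<2$ and let $\eta$ be exponential, so that $g(\theta)=1/(1+b\theta)$.

First, suppose also that $y^\alpha\F(y)$ is nondecreasing, as it is for Pareto distributions. Then $\F(u)\le(u/y)^{-\alpha}\F(y)$ for $u\le y$, and the reverse inequality holds for $u\ge y$. For $\theta>0$ and $y=v_*/\theta$,
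\begin{align*}
E\min(e^{\theta\xi},e^{v_*})&=1+b\theta+\theta\Big(\int_0^y(e^{\theta u}-1)\F(u)\,du-\int_y^\infty\F(u)\,du\Big)\\
&\le1+b\theta-\theta y\F(y)\Phi'(v_*)/\alpha=1+b\theta .
\end{align*}
So $z_*=e^{v_*}$, and the exponent depends only on $\alpha$:
$$
\gamma=\max_{0<v<v_*}\frac{\log\Phi(v)}{1/\alpha+\Phi(v)/\Phi'(v)}.
\eqno(18)
$$
For $\alpha=3/2$, numerical evaluation gives $\gamma\approx0.375$, attained near $v=0.35$. The single-overload bound of Theorem 1 is $\log z_*\approx0.854$ in this case.

Second, let $\xi=b$ with probability $1-\delta$, and otherwise let $\xi$ be Pareto with mean $b$ and index $\alpha$. For $\delta=0$ the proof of Theorem 1 gives $z_*=1$. A strict violation of the inequality in (2) persists for small $\delta$. Hence $z_*\to1$ as $\delta\to0$, and for small $\delta>0$ the exponent is positive but smaller than (18).

\begin{center}
\textbf{Literature}
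\end{center}

1. Gnedenko B.V., Belyaev Yu.K., Solovyev A.D. Mathematical Methods of Reliability Theory. New York: Academic Press, 1969.

2. Golovastova E.A. Reliability analysis of the system lifetime with $N$ working elements and repairing device under condition of the element's fast repair // arXiv preprint, January 2021.

3. Kovalenko I.N. Rare events in queueing systems --- a survey // Queueing Systems. 1994. V. 16. pp. 1--49.

4. Schrage L. A proof of the optimality of the shortest remaining processing time discipline // Operations Research. 1968. V. 16. pp. 687--690.

5. Smith D.R. A new proof of the optimality of the shortest remaining processing time discipline // Operations Research. 1978. V. 26. pp. 197--199.

6. Kozlov V.V., Solovyev A.D. Optimal servicing of repairable systems. I, II // Izv. Akad. Nauk SSSR, Tekhn. Kibernetika. 1978 (in Russian).

7. Schassberger R. The steady-state appearance of the M/G/1 queue under the discipline of shortest remaining processing time // Advances in Applied Probability. 1990. V. 22. pp. 456--479.

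8. Nuyens M. The maximum queue length for heavy-tailed service times in the M/G/1 FB queue // Queueing Systems. 2004. V. 47. arXiv:math/0308035.

9. Bansal N., Gamarnik D. Handling load with less stress // Queueing Systems. 2006. V. 54. pp. 45--54.

10. Lin M., Wierman A., Zwart B. Heavy-traffic analysis of mean response time under shortest remaining processing time // Performance Evaluation. 2011. V. 68. pp. 955--966.

11. Puha A.L. Diffusion limits for shortest remaining processing time queues under nonstandard spatial scaling // Annals of Applied Probability. 2015. V. 25. arXiv:1407.3837.

12. Banerjee S., Budhiraja A., Puha A.L. Heavy traffic scaling limits for shortest remaining processing time queues with heavy tailed processing time distributions // Annals of Applied Probability. 2022. V. 32. arXiv:2003.03655.

13. Ji C., Puha A.L. Heavy traffic scaling limits for shortest remaining processing time queues with light tailed processing time distributions // 2023. arXiv:2311.02680.

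14. Miyazawa M. A unified approach for large queue asymptotics in a heterogeneous multiserver queue // Advances in Applied Probability. 2017. V. 49. pp. 182--220.

15. Biggins J.D. The first- and last-birth problems for a multitype age-dependent branching process // Advances in Applied Probability. 1976. V. 8. pp. 446--459.

16. Bingham N.H., Goldie C.M., Teugels J.L. Regular Variation. Cambridge University Press, 1987.

\end{document}
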